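# Discarding Arms Is Suboptimal: The Limiting Minimax Regret of Infinitely Many-armed Bandits under Rotting Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinitely many-armed bandits in which an adaptive adversary lowers the mean of the pulled arm, subject to a budget on the total decrease (slow rotting) or on the number of decreases (abrupt rotting). The minimax regret was known up to logarithmic factors. We prove that, when rotting dominates, it is asymptotic to an explicit scale times a constant. This holds for Bernoulli rewards with any reservoir exponent $\beta>0$ and for Gaussian rewards with $\beta\ge1$. The constant is the value of a deterministic game and depends on a single exponent. We also compute the optimal constant for policies that discard the arms they leave, and show that it is strictly larger. Unlike in the stationary Bernoulli problem, an optimal policy must store a growing number of arms and return to them.

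## 1 Introduction

In an infinitely many-armed bandit, an agent repeatedly chooses between an arm it has tried and a fresh arm drawn from a reservoir. The model describes, for instance, recommendation from a catalogue too large to explore. Items often lose their appeal with use, which is modelled by letting the mean of an arm *rot* when it is pulled.

For stationary Bernoulli arms with uniform means, Berry et al. [1] proved an asymptotic regret lower bound of $\sqrt{2T}$. Bonald and Proutière [2] attained it with a policy that never returns to an arm. Chan and Hu [3] studied policies of this kind for other reward laws, and expressed their constant through the cost of examining one arm. Returning to an arm is also unnecessary in the stationary discounted problem [4].

Kim, Vojnović and Yun introduced rotting to this model, first with a bounded rate [5] and then with a budget $V_T$ on its total amount or $S_T$ on its number of occurrences [6]. Suppose a fresh arm is within $x$ of optimal with probability of order $x^\beta$. For $\beta\ge1$, they obtained the rates $V_T^{1/(\beta+2)}T^{(\beta+1)/(\beta+2)}$ and $S_T^{1/(\beta+1)}T^{\beta/(\beta+1)}$ up to logarithmic factors. Their algorithm also discards every arm it leaves. For bounded rewards, Suk and Kim [7] reached these rates for all $\beta>0$ without knowing the budget, again up to logarithmic factors.

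We determine how far the bounds of [6] can be improved, and show that no algorithm of their type reaches the limit. There are two reasons to store arms. To worsen the agent's best option, the adversary must pay for every good arm in storage. Moreover, a store of rotted arms proves that much of the budget is spent, so that a new search has become cheap.

**Table 1.** Limiting minimax constants. The quantities $c$, $q$, $\delta$ and $M$ are defined in Section 2.

| Setting | General (unit $T\delta$) | Uniform means, abrupt (unit $\sqrt{cS_TT}$) | Uniform means, slow (unit $(2cV_TT^2)^{1/3}$) |
|---|---|---|---|
| All policies | $\gamma_q<\bar\gamma_q$ | $\gamma_1\in(1.63,1.82)$ | $\gamma_2\in(1.59,1.80)$ |
| Policies storing $o(M)$ arms | $\bar\gamma_q=(q+1)q^{-q/(q+1)}$ | $2$ | $3/2^{2/3}\approx1.89$ |
| All policies, budget in expectation | $\bar\gamma_q$ | $2$ | $3/2^{2/3}$ |

**Summary of Contributions.**

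- We prove that the normalized minimax regret converges to the value $\gamma_q$ of a deterministic game. This determines all logarithmic factors. They disappear except for Gaussian rewards with $\beta=1$.
- We find the exact constant for policies that store few arms, and prove that it exceeds $\gamma_q$. Under abrupt rotting, an optimal policy must store $\Omega(S_T)$ arms.
- We prove that the same larger constant is optimal among all policies when the budget holds only in expectation.

## 2 Problem Statement

At time $t\le T$, the agent pulls an arm $a_t$ and receives a reward $r_t$ with mean $\mu_t(a_t)$. We call $\Delta_t(a)=1-\mu_t(a)$ the *gap* and $\ell_t=1-r_t$ the *loss*. The regret is $R^\pi(T)=\sum_t\Delta_t(a_t)$. Initial gaps are i.i.d. with distribution $F$ on $[0,1]$ and mean $\bar x>0$, where
$$F(x)\sim\alpha x^\beta\qquad(x\to0).$$

**Assumption 2.1 (Rewards).** Either the rewards are Bernoulli, the means stay in $[0,1]$ and $\beta>0$, or $\ell_t=\Delta_t(a_t)+\eta_t$ with i.i.d. standard Gaussian $\eta_t$ and $\beta\ge1$. The Gaussian case with $\beta=1$ is called *critical*.

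**Assumption 2.2 (Adaptive Adversary).** After each pull, an adversary raises the gap of $a_t$ by $\rho_t\ge0$. It knows the policy, the past, and the gaps of the arms pulled so far. Its *spending* $\sum_{t<T}\rho_t^p$ is at most $B$, with the convention $0^0=0$. Slow rotting is $p=1$ and $B=V_T$. Abrupt rotting is $p=0$ and $B=S_T-1$, with $\rho_t\le1$.

In both cases $\sum_t\rho_t$ is at most the spending. The condition $\rho_t\le1$ makes the additive term $\sum_t\mathbb E\rho_t$ in the abrupt bounds of [6] negligible.

The reward law enters through the cost of examining an arm. Let $\mathbb P_x$ be the law of the losses of an arm with constant gap $x$. An *$m$-test* is a randomized stopping time $\tau\in\{1,\dots,m\}$ of these losses. Put
$$C(\tau)=\int x\,\mathbb E_x\tau\,dF(x),\qquad P(\tau)=\mathbb P_0(\tau=m),\qquad c_m=\inf_\tau\frac{C(\tau)}{P(\tau)}.$$
Every test has $C(\tau)\ge\bar x$, and truncation shows that $c_m$ is nondecreasing.

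**Proposition 2.3.** For Bernoulli rewards, $c_m\to1$. For Gaussian rewards with $\beta>1$, $\lim c_m<\infty$. In the critical case, $c_m\ge(1-o(1))\alpha\log m\log\log m$.

Define the scale $\delta$ by
$$\kappa T\delta^{q+1}=cB,\qquad q=\beta+p,\qquad\kappa=\alpha/(\beta+1)^p.$$
Here $c=\lim c_m$, except that $c=2\alpha\log(1/\delta)\log\log(1/\delta)$ in the critical case. Also put
$$\theta=\frac q{q+1},\qquad n=\frac{T\delta}c,\qquad M=n\delta^\beta,\qquad\bar\gamma_q=\min_{g>0}(g+g^{-q})=(q+1)q^{-\theta}.$$

**Assumption 2.4 (Rotting Dominates).** As $T\to\infty$, $\delta\to0$ and $M\to\infty$.

This means $B=o(T)$, together with $S_T\to\infty$ or $V_T(T/c)^{1/(\beta+1)}\to\infty$. Under abrupt rotting, $M=\Theta(S_T)$. With $\Psi(y)=\int(y-x)_+^p\,dF(x)\sim\kappa y^q$, we have, uniformly for bounded $g$,
$$B=\kappa M\delta^p,\qquad n\Psi(g\delta)=(g^q+o(1))B,\qquad\delta^{-\beta/2}B=o(T\delta),\qquad M=o(T).\tag{1}$$

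Let $R^*=\inf_\pi\sup\mathbb E[R^\pi(T)]$, where the supremum is over adversaries and the policy may know $F$, $T$ and $B$. A policy *stores $K$ arms* if, at every time, all but $K$ of the arms it has pulled are discarded for good. Algorithm 1 of [6] stores one arm. Let $R^*_K$ be the minimax regret over policies storing $K$ arms. Let $R^*_{\rm exp}$ be the minimax regret over all policies when only the expected spending is bounded by $B$.

## 3 Algorithms and Regret Analysis

**A deterministic game.** Fix $h>0$ and $\sigma$ with $1/\sigma\in\mathbb N$. The agent owns *batches*, each with mass $h$ and a number called its *floor*. It starts with time $u=1$ and pays $h$ for one batch of floor $0$. Each move has two steps.

1. The adversary announces a *level* $g\ge0$, and every floor below $g$ is raised to $g$. The announcement is legal if the resulting floors $f_i$ satisfy $\sum_ihf_i^q\le1$.
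2. The agent either *buys* a new batch of floor $0$ and pays $h$, or *waits*, pays $\sigma g$, and reduces $u$ by $\sigma$.

The game ends at $u=0$. Let $\gamma(h,\sigma)$ be the minimax total payment. Legal levels are at most $G=h^{-1/q}$.

For $h\le1$, the agent pays less than $3$ by buying until its mass reaches $1$ and then waiting. Plays with more than $3/h$ batches can therefore be cut off. Backward induction then gives an optimal strategy for the agent and $\varepsilon$-optimal strategies for the adversary.

**Two subroutines.** Fix $L\ge1$ and $\varepsilon\in(0,1/2]$. Let $b_0=1$ for Bernoulli rewards and $b_0=1/\delta$ for Gaussian rewards. The next two lemmas hold conditionally on any past, uniformly over adversaries.

**Lemma 3.1.** There is a procedure that *screens* a fresh arm by pulling it finitely often and then accepting or rejecting it. For some $P\le1$ bounded away from zero, it has the following properties as $\delta\to0$.

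1. Its expected regret is at most $(1+o(1))cP+\delta^{-\beta/2}\mathbb EU$, where $U$ is the total rotting of the arm.
2. It accepts with probability $o(c/b_0)$.
3. Call the arm *useful* if it is accepted or its gap exceeds $L\delta$ during screening. Given any initial gap $x\le L\delta$, it is useful with probability at least $(1-o(1))P$.

Choose $b$ such that $b/b_0\to\infty$, slowly enough that the acceptance probability is still $o(c/b)$. A *visit at level* $g\le L$ pulls an arm until the sum of $\ell_t-(g+\varepsilon)\delta$ over the visit exceeds $b$. It is a *false alarm* if this happens while the gap is at most $g\delta$.

**Lemma 3.2.** A visit is a false alarm with probability $o(1)$. If it lasts $\tau\le T$ pulls, possibly because it is interrupted, its expected regret is at most $(g+2\varepsilon)\delta\,\mathbb E\tau+O(b)+\mathbb EU$.

The agent does not observe a level, so our algorithm finds one by trying thresholds from below. Working with a subsample and monitoring cumulative losses are ideas also used in [7].

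> **Algorithm 1.** Input: $h\le1$, $\sigma$, $\varepsilon$ and an optimal agent strategy for the game. Set $L=G+1$. A batch consists of $\lceil hn/P\rceil$ fresh arms, and the *pool* consists of all accepted arms.
>
> Screen one batch. Begin every move with $g=0$, and repeat the following until the move is recorded.
>
> - If announcing $g$ would be illegal, discard everything and restart the algorithm.
> - If the strategy answers $g$ by buying, record $(g,\text{buy})$ and screen a new batch.
> - Otherwise *sweep* the pool, visiting each arm at level $g+2\varepsilon$. As soon as the sweeps of this move total $\lceil\sigma T\rceil$ pulls, interrupt and record $(g,\text{wait})$. If the sweep ends earlier, increase $g$ by $\varepsilon$.

**Theorem 3.3.** Algorithm 1 achieves
$$\mathbb E[R^\pi(T)]\le\big(\gamma(h,\sigma)+3\sigma G/h+O(\varepsilon)+o(1)\big)T\delta,$$
where the constant in $O(\varepsilon)$ depends only on $h$ and $\sigma$.

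*Proof sketch.* Screening a batch costs about $hT\delta$, and waiting at level $g$ costs about $\sigma gT\delta$. Completed sweeps certify that the adversary has paid for the recorded floors, so restarts are unlikely. The full proof is in Appendix A.5. ∎

The same subroutines give a policy that stores one arm.

**Theorem 3.4.** Let $L=2$. Consider the policy that screens a fresh arm, visits it once at level $q^{1/(q+1)}$ if it is accepted, discards it, and repeats. If the expected spending is at most $B$, its expected regret is at most $(\bar\gamma_q+2\varepsilon+o(1))T\delta$.

The proof is in Appendix A.6.

## 4 Regret Lower Bounds

The adversary can simulate the game as well.

**Theorem 4.1.** For every $h\le1$ and $\sigma$,
$$R^*\ge\big(\gamma(h,\sigma)-h-3\sigma G/h-o(1)\big)T\delta.$$

*Proof sketch.* The adversary leaves each arm alone until the agent has paid to examine it, and then holds its gap above the current level. The agent cannot noticeably bias which of the near-optimal arms survive examination, so the spending follows the cost in the game. The full proof is in Appendices A.7 and A.8. ∎

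Letting $\varepsilon$, then $\sigma$, then $h$ tend to zero in Theorems 3.3 and 4.1 gives our main result.

**Corollary 4.2.** There is a constant $\gamma_q$, depending only on $q$, such that
$$R^*=(\gamma_q+o(1))\,T\delta.$$
For every $h\le1$ and $\sigma$, it satisfies $|\gamma(h,\sigma)-\gamma_q|\le h+3\sigma h^{-1-1/q}$.

For example, with uniform means and abrupt rotting, $R^*\sim\gamma_1\sqrt{S_TT}$ for Bernoulli rewards. For Gaussian rewards, $R^*\sim\gamma_1\sqrt{S_TT\log(T/S_T)\log\log(T/S_T)}$. Slow rotting with exponent $\beta$ has the same constant as abrupt rotting with exponent $\beta+1$.

Next, Theorem 3.4 is sharp in two senses.

**Theorem 4.3.** If $1\le K=o(M)$, then $R_K^*=(\bar\gamma_q+o(1))T\delta$. Moreover, $R^*_{\rm exp}=(\bar\gamma_q+o(1))T\delta$.

Finally, the two constants differ.

**Theorem 4.4.** For $q>0$, let $H_q=\int_0^1(1-\theta^{q+1}u)^{1/q}du$. Then
$$(1+\theta)^{-1/(q+1)}\,\bar\gamma_q\le\gamma_q\le H_q^\theta\,\bar\gamma_q<\bar\gamma_q.$$
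For $q=1$, with $I_0$ and $I_1$ the modified Bessel functions,
$$\frac83\le\gamma_1^2\le\inf_{z>0}\frac2{z\,(1-I_1(z)/I_0(z))}<3.285.$$

The proofs are in Appendices A.9 and A.10. With uniform means and abrupt rotting, every policy that discards the arms it leaves is thus asymptotically more than 10% worse than optimal, whatever its windows and thresholds. Improving on $\bar\gamma_q$ requires both a large store of arms and more than a bound on the expected spending.

## 5 Conclusion

The minimax regret under slow or abrupt rotting is governed, to first order, by one deterministic game. The reservoir and the noise only set the scale and the exponent $q$. Discarding arms preserves the rate, but it forces the constant $\bar\gamma_q$, which is never optimal under a hard budget.

## A Appendix

### A.1 Limitations & Discussion

We characterize $\gamma_q$ with an explicit approximation error, but we have no closed form for it. The results are asymptotic. They do not cover Gaussian rewards with $\beta<1$ or the near-stationary regime $M=O(1)$. Algorithm 1 needs $F$ and $B$, and is designed to establish the limit rather than for practical use.

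### A.2 A Sequential Test for Gaussian Rewards

We use two standard facts. Up to a bounded stopping time, expected regret equals expected loss. By Ville's inequality,
$$\mathbb P(\exists k:\eta_1+\dots+\eta_k>sk+w)\le e^{-2sw}\qquad(s,w>0).\tag{2}$$
The following is a truncated test of power one (cf. [8]), built from linear boundaries as in [9].

Fix $\epsilon\in(0,1/10)$. Put $d=\delta\sqrt{\log(1/\delta)}$, $s_i=(1+\epsilon)^{-i}$ and $w_i=w_0+(1+\epsilon)\log i$, with $w_0$ so large that $\sum_{i\ge1}e^{-w_i}\le\epsilon$. The *line test* rejects as soon as
$$\sum_k(\ell_k-L\delta-s_i)>\frac{w_i}{2s_i}\quad\text{for some }i\ge1\text{ with }s_i\ge d.$$
Otherwise it accepts after $\lceil d^{-2}\rceil$ pulls. By (2), the probability that it rejects while the gap is at most $L\delta$ is at most $\epsilon$.

Let the initial gap be $x\ge2d$. Let $\tau$ be the length of the test and $R$ its expected regret. Choose $i$ with $x/2\le s_i<(1+\epsilon)x/2$. For small $\delta$, we have $s_i+L\delta\le(1/2+\epsilon)x$. Line $i$ is not crossed before the last pull, and
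$$\ell_\tau\le1+U+\epsilon x\sum_{k\le\tau}\eta_k^2+\frac1{\epsilon x}.$$
Hence
$$R\le(1/2+2\epsilon)x\,\mathbb E\tau+(w_i+1/\epsilon)/x+1+\mathbb EU.$$
Since $R\ge x\mathbb E\tau$, we obtain
$$R\le\psi(x\vee2d)+4\mathbb EU,\qquad\psi(x)=\frac{(2+O(\epsilon))\log\log(3/x)+C_\epsilon}x.\tag{3}$$
For $x<2d$, repeat the calculation with $2d$ in place of $x$ and use $\tau\le\lceil d^{-2}\rceil$. This gives (3) after enlarging $C_\epsilon$.

Rotting only hastens rejection. By Markov's inequality and (3) with $U=0$, an arm with $x\ge2d$ is accepted with probability at most $d^2\psi(x)/x$. The overall acceptance probability is therefore at most
$$F(2d)+d^2\int_{x\ge2d}\frac{\psi(x)}x\,dF=O\big(d^{\min(\beta,3/2)}\log\log(1/\delta)\big).\tag{4}$$

### A.3 Proof of Proposition 2.3

**Bernoulli rewards.** For $k<m$, we have $\mathbb P_x(\tau>k)\ge(1-x)^kP(\tau)$, with equality for the test that stops at the first nonzero loss. Hence $c_m=\int(1-(1-x)^m)dF\to1$.

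**Gaussian rewards, $\beta>1$.** Run the line test with $\delta=d=0$ and stop it after at most $m$ pulls. This is an $m$-test with $P(\tau)\ge1-\epsilon$ and $C(\tau)\le\int\psi\,dF<\infty$.

**Critical case.** The idea that error probability must be shared among scales appears in [10, 11]. Put $\Lambda=\log m$, $\lambda=\log\Lambda$ and $P=P(\tau)$. Since $C(\tau)\ge\bar x$, we may assume $P\ge\Lambda^{-2}$.

Let $\nu(dx)=dF(x)/x$ on $[\Lambda/\sqrt m,1]$. Integration by parts shows that its total mass is $(1+o(1))\alpha\Lambda/2$ and that $\nu([y,z])=O(1+\log(z/y))$. For $x$ in this interval, put
$$k_0=\lceil\Lambda^{-6}x^{-2}\rceil,\qquad k_1=\lfloor2(1-2\epsilon)\lambda x^{-2}\rfloor\le m,\qquad D(x)=\log\frac{\mathbb P_0(\tau\ge k_0)}{\mathbb P_0(\tau\ge k_1)}.$$
For each $k$, the set of $x$ with $k_0\le k<k_1$ has $\nu$-measure $O(\lambda)$. Writing $D$ as a telescoping sum gives $\int D\,d\nu\le O(\lambda)\log(1/P)=O(\lambda^2)$. So $D(x)\le\lambda^3/\Lambda$ outside a set of measure $o(\Lambda)$.

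Fix $x$ outside this set. Let $\mathbb Q$ give mean $0$ to the first $k_0-1$ losses and mean $x$ to the others. Under $\mathbb Q$, the log-likelihood ratio of losses $k_0,\dots,k_1-1$ against $\mathbb P_0$ is independent of $\{\tau\ge k_0\}$. Its mean is at most $(1-2\epsilon)\lambda$ and its variance is at most $2\lambda$. A change of measure and Chebyshev's inequality give
$$\mathbb Q(\tau<k_1\mid\tau\ge k_0)\le e^{(1-\epsilon)\lambda}\frac{\lambda^3}\Lambda+\frac2{\epsilon^2\lambda}=o(1).$$
Also $\mathbb Q(\tau\ge k_0)\ge P$, and $\mathrm{TV}(\mathbb P_x,\mathbb Q)\le x\sqrt{k_0-1}\le\Lambda^{-3}=o(P)$. Thus $\mathbb E_x\tau\ge(1-o(1))Pk_1$, uniformly in these $x$. Integrating gives $C(\tau)\ge(1-2\epsilon-o(1))P\alpha\Lambda\lambda$. ∎

### A.4 Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** For Bernoulli rewards we use an initial success run, as in [1, 2]. Reject at the first nonzero loss, and accept after $m=\lceil\log(1/\delta)\rceil$ zero losses. Take $P=1$. The total loss is at most $1$. Acceptance has probability at most $\int(1-x)^mdF=o(1)$. Rejection while the gap is at most $L\delta$ has probability at most $mL\delta=o(1)$.

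For Gaussian rewards, it suffices to prove parts 1 and 3 for fixed $\epsilon$, with relative errors $O(\epsilon)$ and a constant $C_\epsilon$ in place of $\delta^{-\beta/2}$. We then let $\epsilon\to0$ slowly. Every accepted arm will pass the line test, so part 2 follows from (4), which is $o(c\delta)$.

In the critical case, use the line test alone, with $P=1$. Part 1 follows from (3), since $\int\psi(x\vee2d)\,dF\le(1+O(\epsilon))c$ for small $\delta$. Part 3 was shown in A.2.

For $\beta>1$, choose $x_0$ with $\int_{x<x_0}\psi\,dF\le\epsilon$. Choose an $m$-test with $C(\tau)\le(1+\epsilon)cP$, where $P=P(\tau)$. Then $P\ge\bar x/(2c)$ and $\int x\mathbb P_x(\tau=m)dF\le2c/m$. For a large fixed $m$, it follows that
$$\int_{x\ge x_0}\psi(x)\mathbb P_x(\tau=m)\,dF\le\epsilon.$$
Run this test. Reject if $\tau<m$, and otherwise run the line test on new pulls.

Given $x$, couple the first stage pull by pull with that of an arm that does not rot. The coupling fails with probability at most $m\mathbb E[U\mid x]$. By (3), the total expected regret is at most $C(\tau)+2\epsilon+C_\epsilon\mathbb EU$, which gives part 1. While the gap is at most $L\delta$, a coupling with a zero-gap arm fails with probability at most $mL\delta$. So the arm is useful with probability at least $(P-mL\delta)(1-\epsilon)$. ∎

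**Lemma 3.2.** For Gaussian rewards, (2) bounds the false alarm probability by $e^{-2\varepsilon\delta b}$. For Bernoulli rewards, take $s=\varepsilon/L$. While the gap is at most $g\delta$, the conditional mean of $e^{s\ell_t}$ is at most $e^{g\delta(e^s-1)}\le e^{s(g+\varepsilon)\delta}$, so Ville's inequality gives $e^{-sb}$. Both bounds are $o(1)$.

The total loss of the visit is at most $(g+\varepsilon)\delta\tau+b+\ell_\tau$. For Bernoulli rewards, $\ell_\tau\le1$. For Gaussian rewards, $\ell_\tau\le1+U+\varepsilon\delta\sum_{k\le\tau}\eta_k^2+1/(\varepsilon\delta)$. Take expectations. ∎

### A.5 Proof of Theorem 3.3: Regret Upper Bound of Algorithm 1

Consider one attempt, up to a restart or the horizon, conditionally on the past. If the horizon interrupts a batch, complete it fictitiously without rotting.

The recorded moves form a legal partial play, so their payments total at most $\gamma(h,\sigma)$. There are at most $3/h$ batches, $1/\sigma$ waits and $O(1)$ sweeps. After $1/\sigma$ waits the horizon has been reached.

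**Regret of an attempt.** By Lemma 3.1, each batch costs $(1+o(1))hT\delta$ in conditional expectation, apart from the terms in $U$. By (1), all terms in $U$ from Lemmas 3.1 and 3.2 sum to $o(T\delta)$. The expected pool size is $o(nc/b)$, so the terms $O(b)$ also sum to $o(T\delta)$.

The remaining terms of Lemma 3.2 are bounded pathwise. A move recorded as $(g,\text{wait})$ contributes at most $(g+4\varepsilon)\delta\lceil\sigma T\rceil$. There are at most $3/h$ other moves, including the unfinished one, and each contributes at most $(G+4\varepsilon)\delta\lceil\sigma T\rceil$. So one attempt satisfies the claimed bound.

**Probability of a restart.** Fix a batch and a multiple $y\in(0,L]$ of $\varepsilon$. With $x_j$ the initial gaps in the batch, put
$$Y=\sum_j\mathbf 1\{j\text{ is useful}\}(y\delta-x_j)_+^p.$$
The conditional means of the terms sum to at least $(1-o(1))hy^qB$. Their second moments sum to $O(M\delta^{2p})=o(B^2)$. By Chebyshev's inequality for martingales, with probability $1-o(1)$ we have $Y\ge(1-o(1))hy^qB$ for all batches and all such $y$.

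In expectation there are $O(M)$ visits to arms with $x_j\le L\delta$. By Lemma 3.2, with probability $1-o(1)$ only $o(M)$ of them are false alarms. The affected arms contribute $o(B)$ to the sums $Y$.

Suppose both events hold and a restart occurs. The illegal announcement would produce floors with $\sum_ihf_i^q>1$. Each batch with $f_i>0$ took part in a completed sweep at level $f_i+\varepsilon\le L$. Hence each of its useful arms without a false alarm has gap above $(f_i+\varepsilon)\delta$. The spending is then at least
$$\sum_{i:f_i>0}h(f_i+\varepsilon)^qB-o(B)\ge\big((1+\varepsilon/L)^q-o(1)\big)B,$$
which is impossible for large $T$.

Each attempt therefore ends in a restart with conditional probability $o(1)$. Summing a geometric series completes the proof. ∎

### A.6 Proof of Theorem 3.4

Let $g=q^{1/(q+1)}<2$, and let $J$ be the number of arms opened. Continue the last arm fictitiously without rotting. By Lemmas 3.1 and 3.2, the expected regret is at most
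$$(g+2\varepsilon+o(1))T\delta+(1+o(1))cP\,\mathbb EJ.$$
An arm with $x_j\le g\delta$ is useful and has no false alarm with conditional probability at least $(1-o(1))P$. Unless it is the last arm, the adversary then spends at least $(g\delta-x_j)_+^p$ on it. Thus
$$(1-o(1))P\,\Psi(g\delta)\,\mathbb EJ\le B+(g\delta)^p.$$
By (1), $cP\,\mathbb EJ\le(1+o(1))g^{-q}T\delta$. Finally, $g+g^{-q}=\bar\gamma_q$. ∎

### A.7 A Lemma for the Regret Lower Bounds

Fix $L$. Take $m=\lceil\delta^{-2}\log^{-4}(1/\delta)\rceil$ in the critical case and $m=\lceil\log(1/\delta)\rceil$ otherwise. Let $\omega$ be the largest total variation distance between $m$ losses under $\mathbb P_x$ and under $\mathbb P_0$, over $x\le L\delta$. It is at most $L\delta\sqrt m$ for Gaussian rewards and $L\delta m$ for Bernoulli rewards. With Proposition 2.3, this gives
$$c_m\ge(1-o(1))c,\qquad c\,\omega\to0,\qquad m\delta^{1+\beta}\to0.\tag{5}$$

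The first $m$ pulls of an arm are *early*. An arm is *counted* at its $m$th pull if its initial gap is at most $L\delta$. Each counted arm has *mass* $1/(n\bar F)$, where $\bar F=F(L\delta)$, so that $n\bar F=\Theta(M)$. Let $N$ be the total counted mass.

An adversary is *patient* if it rots only counted arms and does not use an arm's initial gap before its $m$th pull.

**Lemma A.1.** Suppose that the adversary is patient and $\mathbb E[R^\pi(T)]=O(T\delta)$.

1. The early pulls have expected regret at least $(1-o(1))T\delta\,\mathbb EN$, and their expected number is $o(T)$.
2. Let $X_1,X_2,\dots$ be the initial gaps in the order of counting. With probability $1-o(1)$, uniformly over $g\le L$ and over intervals $I$ of the first $\lceil Ln\bar F\rceil$ counted arms,
$$\sum_{k\in I}(g\delta-X_k)_+^p\le\big(\mathrm{mass}(I)\,g^q+o(1)\big)B.$$

*Proof.* Condition on the opening of the $j$th arm. Until its $m$th pull, its gap affects the interaction only through its losses. So its number of early pulls is an $m$-test $\tau_j$, with everything else acting as randomization. By (5) and $C(\tau_j)\ge\bar x$,
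$$\frac c{\bar F}\,\mathbb P(j\text{ is counted})\le c\,(P(\tau_j)+\omega)\le(1+o(1))C(\tau_j).$$
For every $\epsilon>0$, we also have $\delta\,\mathbb E\tau_j\le\epsilon C(\tau_j)+\delta mF(\delta/\epsilon)$. Hence $\delta\,\mathbb E\tau_j=o(C(\tau_j))$ uniformly. Summing over $j$ proves part 1. It also shows that the number $J$ of opened arms satisfies $\mathbb EJ=O(T\delta)=O(cn)$.

For part 2, let $Q$ be $F$ conditioned on $[0,L\delta]$. When arm $j$ is counted, and before its gap is revealed, that gap has conditional law $Q_j$, the posterior from the prior $Q$ and its first $m$ losses.

Draw these $m$ losses in advance for every arm. Given $x_j\le L\delta$, the mean of $\mathrm{TV}(Q_j,Q)$ is the distance between the joint law of gap and losses and the product of its marginals. This distance is at most $2\omega$. Therefore
$$\mathbb E\sum_{j\text{ counted}}\mathrm{TV}(Q_j,Q)\le2\omega\bar F\,\mathbb EJ=o(M).$$
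Successive maximal couplings now match $(X_k)$ with an i.i.d. sequence from $Q$, with $o(M)$ expected mismatches. Each summand in part 2 is $O(B/M)$, so the mismatches contribute $o(B)$ with probability $1-o(1)$.

For the i.i.d. sequence, the claim follows from (1) and Chebyshev's inequality on a finite grid of levels and interval endpoints. Monotonicity extends it to all $g$ and $I$ as the grid is refined. ∎

Our adversaries divide time into $O(1)$ *epochs*, and *enforce* a level $g_i\le L$ in epoch $i$. Whenever a counted arm with gap below $g_i\delta$ is pulled, its gap is raised to $g_i\delta$ if $p=1$, and to $L\delta$ if $p=0$. An arm with initial gap $x$ that meets only levels at most $f$ thus costs at most $(f\delta-x)_+^p$ in total.

Apart from early pulls, each counted arm is pulled below the level at most once per epoch, and no other arm is. Part 1 gives $\mathbb EN=O(1)$, so these exceptions number $O(M)=o(T)$ in expectation. If epoch $i$ has $t_iT$ rounds and counted mass $N_i$, part 1 then yields
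$$\frac{\mathbb E[R^\pi(T)]}{T\delta}\ge\mathbb E\sum_i(N_i+g_it_i)-o(1).\tag{6}$$

Under a hard budget, the adversary halts for good if its next action would exceed $B$. By passing to subsequences, we may assume that the regret is $O(T\delta)$, since otherwise there is nothing to prove.

### A.8 Proof of Theorem 4.1

Take $L=G+3$ and an $\varepsilon$-optimal adversary strategy for the game. Group the counted arms into consecutive batches of $\lceil hn\bar F\rceil$. The batch being filled corresponds to the newest batch of the game. Divide the horizon into $1/\sigma$ slots, equal up to rounding.

When the strategy announces $g$, enforce $(1-\varepsilon)g$. Answer the announcement with "buy" when the current batch fills, or with "wait" when the current slot ends. If both happen together, process them as two moves. Halt if the counted mass reaches $3$.

A batch with floor $f_i$ has met only levels at most $(1-\varepsilon)f_i$. By Lemma A.1, with probability $1-o(1)$ the required spending is at most $((1-\varepsilon)^q+o(1))B$. On this event the budget never forces a halt.

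If the mass reaches $3$, the sum in (6) exceeds $\gamma(h,\sigma)$. Otherwise the game is completed, with total payment at least $\gamma(h,\sigma)-\varepsilon$. The payment for batches is at most $h+\sum_iN_i$. The level is constant in every slot without a purchase, and at most $3/h$ slots contain one. So the sum in (6) is at least
$$(1-\varepsilon)(\gamma(h,\sigma)-\varepsilon)-h-3\sigma G/h-o(1).$$
Let $\varepsilon\to0$. ∎

### A.9 Proof of Theorem 4.3

Both upper bounds follow from Theorem 3.4.

**Policies storing $o(M)$ arms.** Fix $v\in(0,\bar\gamma_q)$, a small $\varepsilon$, and $\xi$ sufficiently small given $v$ and $\varepsilon$. Take $L=2/\varepsilon$, and start from $(z,u)=(v,1)$. In epoch $i$, enforce $g_i=\theta z/u$ until $t_i$ or $N_i$ reaches $\xi$. Then update
$$z\leftarrow z-N_i-g_it_i,\qquad u\leftarrow u-t_i.$$
Halt once $z\le\varepsilon$ or $u\le\varepsilon$. There are $O(1/\xi)$ epochs.

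In epoch $i$, at most $K$ previously counted arms can be pulled, and they cost at most $K(L\delta)^p=o(B)$. By Lemma A.1, with probability $1-o(1)$ the required spending is at most $(\sum_iN_ig_i^q+o(1))B$.

Let $W(z,u)=(z/\bar\gamma_q)^{q+1}u^{-q}$. Since $\bar\gamma_q^{q+1}=(q+1)\theta^{-q}$, we have $\partial_zW=g^q$ and $\partial_uW=-g^{q+1}$ at $g=\theta z/u$. By Taylor's formula, epoch $i$ changes $W$ by $-N_ig_i^q+O(\xi^2)$. Hence
$$\sum_iN_ig_i^q+W_{\rm final}\le(v/\bar\gamma_q)^{q+1}+O(\xi)<1.$$
So the budget suffices with probability $1-o(1)$. In that case, $W_{\rm final}<1$ and the halting rule give $z_{\rm final}\le2\varepsilon^\theta$. The sum in (6) equals $v-z_{\rm final}$. Let $\varepsilon\to0$ and $v\uparrow\bar\gamma_q$.

**Budget in expectation.** Fix a large $L$ and $\varepsilon$ with $1/\varepsilon\in\mathbb N$. For $g\in\{0,\varepsilon,\dots,2\}$, let $\mathcal A_g$ enforce $g$ until the counted mass reaches $L$, ignoring the budget.

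Its spending is surely $O(B)$, so playing it with a small constant probability is admissible. We may therefore assume that the regret against every $\mathcal A_g$ is $O(T\delta)$.

Let $s_gB$ be its expected spending, and let $N_g$ be the expected mass counted before it halts. It halts before the horizon with probability at most $N_g/L$. Lemma A.1 and (6) give
$$s_g\le N_gg^q+o(1),\qquad\frac{\mathbb E[R^\pi(T)]}{T\delta}\ge(1-2/L)N_g+g-o(1).$$

If $s_2\le1$, use $\mathcal A_2$ and recall that $\bar\gamma_q\le2$. Otherwise, since $s_0=0$, some $g$ has $s_{g-\varepsilon}\le1<s_g$. Randomize between these two adversaries so that the expected spending is exactly $B$. The expected mass is then at least $g^{-q}-o(1)$. So the normalized regret is at least $(1-2/L)\bar\gamma_q-\varepsilon-o(1)$. Let $L\to\infty$ and $\varepsilon\to0$. ∎

### A.10 Proof of Theorem 4.4: Bounds on the Value of the Game

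Let $h\to0$ with $\sigma=o(h^{1+1/q})$, so that $\gamma(h,\sigma)\to\gamma_q$.

**Lower bound.** Fix $v>0$ with $v^{q+1}\theta^q(1-\theta^2)<1$. Put
$$\phi(u)=vu^\theta,\qquad g^*(u)=\frac{\phi(u)-\phi(u-\sigma)}\sigma.$$
Let $N$ be the agent's current mass, and let $z$ be $v$ minus its payments so far.

In a first phase, the adversary announces $g^*(u)$ as long as $g^*(u)<z/u$. During this phase $z=\phi(u)-N$. From the first move at which the inequality fails, say at time $u_*$, it announces $z_+/u$. The agent then pays at least $v$ in total. It remains to check that the announcements are legal.

Since $g^*(u)\ge\theta\phi(u)/u$, the first phase can continue only while $\phi(u)>N\ge h$. So it does end, and $u_*/\sigma\to\infty$. In particular,
$$g_*:=g^*(u_*)=(1+o(1))\,\theta\phi(u_*)/u_*.$$

We claim that a level announced at mass $N$ is at most
$$\min\{g_*,\ (\phi(u_*)-N)_+/u_*\}.$$

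- In the first phase, $g^*(u)\le g_*$ by concavity. The level is also below $(\phi(u)-N)/u$. With $N$ held fixed, this ratio increases at each later wait of the phase, because the level paid is below the ratio.
- In the second phase, $z_+/u$ starts at most $g_*$ and is unchanged by waits. Each purchase lowers it by at least $h/u_*$, or to zero.

This proves the claim. The bound is nonincreasing in $N$, so it also bounds the floor of the batch that brought the mass to $N$. Therefore
$$\sum_ihf_i^q\le\int_0^\infty\min\Big\{g_*,\frac{(\phi(u_*)-N)_+}{u_*}\Big\}^qdN=\phi(u_*)g_*^q-\theta u_*g_*^{q+1}.$$
The right side tends to $v^{q+1}\theta^q(1-\theta^2)<1$, uniformly over plays. Hence $\gamma_q^{q+1}\ge\theta^{-q}/(1-\theta^2)=\bar\gamma_q^{q+1}/(1+\theta)$.

**Upper bound.** Write $\gamma=\gamma_q$. For all $h>0$,
$$\gamma(h,\sigma)\le\gamma+2h+3\sigma h^{-1-1/q}.$$
This follows from Corollary 4.2 if $h\le1$, and by always waiting if $h>1$.

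Consider the game with time $u\le1$ and cost limit $B'\in(0,1]$. Rescaling by $s=(B')^{1-\theta}u^\theta$ shows that its value is
$$s\,\gamma(h/s,\sigma/u)\le\gamma s+2h+3\sigma h^{-1-1/q}=\gamma s+o(1).\tag{7}$$

Let $N>0$, and let $\varphi$ be increasing and concave on $[0,1]$, with $\varphi(0)=0$ and
$$\gamma\,\big(1-N\varphi'(u)^q\big)_+^{1-\theta}u^\theta\le\varphi(u)\qquad(0<u\le1).\tag{8}$$
The agent buys until its mass reaches $N$. It then waits as long as the announced level is at most $\varphi'(u)$. By concavity, waiting down to time $u$ costs at most $\varphi(1)-\varphi(u)$.

At the first larger announcement, the existing batches use more than $N\varphi'(u)^q$ of the cost limit. The agent buys, and treats the new batch as the start of a fresh game. By (7) and (8), this costs at most $\varphi(u)+o(1)$. Consequently,
$$\gamma\le N+\varphi(1).\tag{9}$$

For general $q$, take $N=(H_q/(\gamma\theta))^q$ and $\varphi'(u)=N^{-1/q}(1-\theta^{q+1}u)^{1/q}$. Then $\varphi(1)=\gamma\theta$, and the left side of (8) is $\gamma\theta u$. So (8) holds by concavity. Now (9) reads $\gamma(1-\theta)\le N$, that is, $\gamma^{q+1}\le H_q^q\,\bar\gamma_q^{q+1}$.

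For $q=1$, let $A=I_1/I_0$, which increases from $0$ to $1$ and satisfies $A'(z)=1-A(z)/z-A(z)^2$. For $z>0$, take $N=2/(\gamma z)$ and $\varphi(u)=\gamma\sqrt u\,A(z\sqrt u)$. Then
$$N\varphi'(u)=1-A(z\sqrt u)^2.$$
So $\varphi$ is increasing and concave, and (8) holds with equality. By (9), $\gamma^2\le2/(z(1-A(z)))$. At $z=1.7$, the power series give $I_0=1.86396\ldots$ and $I_1=1.19634\ldots$, so $\gamma_1^2<3.285$. ∎
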